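# Cautious Optimism via Exp-Concavity: A Short Proof of Near-Constant Regret in General Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Soleymani, Piliouras and Farina on Cautious Optimistic Follow-the-Regularized-Leader (COFTRL). For every $\gamma$-intrinsically Lipschitz and $\mu$-strongly convex regularizer, the theorem gives regret $O(n(\gamma/\mu)\log T)$ in $n$-player self-play, and $O(\sqrt{T\log d})$ against adversarial utilities once a fallback is added. We observe that intrinsic Lipschitzness implies *exp-concavity*. Exp-concavity in turn makes the objective of COFTRL fall off quadratically from its maximizer over the whole domain, and one telescoping sum then bounds the regret. The proof needs no lifted regularizer, no stability theorem for the learning rates, and no auxiliary sequence of iterates. It applies to the same algorithm under weaker hypotheses and halves the original explicit bound.

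## 1 Introduction

No-regret learning is a basic model of how independent agents reach equilibrium. When $n$ players repeat a game for $T$ rounds, their empirical play is an approximate coarse correlated equilibrium (CCE), with error at most the largest regret divided by $T$. An adversary can force regret of order $\sqrt T$ [Cesa-Bianchi and Lugosi, 2006]. In *self-play*, however, the utilities come from other learners who move slowly, and much smaller regret is possible.

The *Cautious Optimism* framework of Soleymani, Piliouras and Farina [2025b], henceforth SPF, shows that this acceleration is not tied to one regularizer. Their algorithm, COFTRL, is optimistic Follow-the-Regularized-Leader (OFTRL) with a learning rate that drops when the player's regret becomes very negative. Their main theorem [SPF, Theorem 5.8] gives logarithmic regret for every strongly convex regularizer that is *intrinsically Lipschitz*.

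Although the update is simple, its analysis takes several stages. This paper derives the theorem from one inequality about the function that the algorithm maximizes.

### 1.1 Prior Work and Context

Let $d$ be the number of actions per player. Table 1 collects the relevant rates.

Syrgkanis et al. [2015] obtained regret of order $T^{1/4}$ for the optimistic algorithms of Rakhlin and Sridharan [2013]. Their tool was the *RVU bound*, which controls regret by the variation of the utilities minus the movement of the strategies. Daskalakis et al. [2021] reached polylogarithmic regret for Optimistic Hedge through higher-order differences.

Anagnostides et al. [2022] used an RVU bound for a *nonnegative* notion of regret to bound the total movement of the players. Farina et al. [2022] brought this idea to external regret by lifting the strategy set and using the log regularizer. Soleymani et al. [2025a] treated negative entropy, and SPF treated general regularizers.

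Later work has improved the rate for specific algorithms. Ha [2026] proved a logarithmic bound for Optimistic Hedge. Liu et al. [2026] and Abbadi et al. [2026] obtained constant regret with higher-order predictions. Soleymani and Piliouras [2026] reached $O(\sqrt n\log d)$ using a purpose-built potential, multiplicative stability and Hellinger distance. Ha and Luo [2026] matched this rate with adaptive step sizes for Optimistic Hedge, by controlling step-size changes and second differences of the losses. The last two analyses also avoid a lifted space.

These later results concern other dynamics, each with a particular regularizer or potential, and they do not imply the theorem on COFTRL. The proof in SPF is the only earlier proof of that theorem known to us.

| Method | Regret in games | Regularizers |
|---|---|---|
| OFTRL [Syrgkanis et al., 2015] | order $T^{1/4}$ | strongly convex |
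| LRL-OFTRL [Farina et al., 2022] | $O(nd\log T)$ | log |
| Optimistic Hedge [Ha, 2026] | $O(\sqrt n\log d\log T)$ | entropy |
| MORM [Soleymani and Piliouras, 2026] | $O(\sqrt n\log d)$ | one fixed potential |
| CAOH [Ha and Luo, 2026] | $O(\sqrt n\log d)$ | entropy |
| COFTRL [SPF] | $O(n(\gamma/\mu)\log T)$ | strongly convex, intrinsically Lipschitz |
| COFTRL **[this analysis]** | $O(n(\gamma/\mu)\log T)$ | strongly convex, exp-concave |

*Table 1. Selected bounds on individual regret in finite games.*

### 1.2 Contributions and Techniques

SPF rewrite COFTRL as OFTRL on the lifted set $(0,1]\Delta^d$ and prove that the lifted regularizer is convex. Their curvature estimate holds only between points whose learning rates have ratio in $[1/2,3/2]$. They therefore prove a stability theorem, and apply it to the iterates and to an auxiliary FTRL sequence. Further lemmas convert lifted distances, utilities and regret back to the simplex.

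Our proof replaces this chain by three steps.

1. **Exp-concavity.** If $\psi$ is $\gamma$-intrinsically Lipschitz, then $e^{-\psi/\gamma}$ is concave. Intrinsic Lipschitzness is not used again.
2. **Global growth.** The objective falls off quadratically from its maximizer, for *every* ratio of learning rates. So no stability theorem is needed.
3. **Telescoping.** Since the growth inequality is global, it applies to the next iterate and to the comparator alike. Summing it gives one RVU bound with a free learning rate. One choice of that rate bounds the path length, and another bounds the regret.

Steps 1 and 2 are the new part. They also cover the locally intrinsically Lipschitz regularizers and the convex games that SPF treat separately.

Several ingredients are borrowed. The joint form of the update is from SPF, and our inequality (A.1) is a first-order counterpart of their Bregman identity [SPF, Lemma 5.1]. Telescoping an FTRL objective is standard [Orabona, 2019]. The passage from an RVU bound to path length and back follows Anagnostides et al. [2022] and Farina et al. [2022]. Exp-concavity is a familiar condition on losses [Hazan et al., 2007], and it characterizes the parameter of a self-concordant barrier [Nesterov and Nemirovskii, 1994]. Pulling a comparator toward the minimizer of a barrier is also a known device [Abernethy et al., 2008].

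The self-play proof is self-contained. The adversarial clause quotes only the textbook regret bound for Hedge.

### 1.3 Organization of the Paper

Section 2 fixes the setting, and Section 3 recalls the algorithm. Section 4 presents the three steps and the main theorem. Section 5 treats social regret, particular regularizers and convex games. Appendix A contains the complete proof of the main theorem.

## 2 Finite Games and Learning Dynamics

There are $n$ players, each choosing from the simplex $\mathcal X=\Delta^d$ with $d\ge2$. We write $\mathcal X^\circ$ for its relative interior. In round $t$, player $i$ plays $x_{i,t}\in\mathcal X$ and observes the vector $\nu_{i,t}$ of expected utilities of its actions. The index $i$ is omitted when we discuss a single player. The regret against $x$, and the regret, are
$$
\mathrm{Reg}_T(x)=\sum_{t=1}^T\langle \nu_t,x-x_t\rangle,\qquad \mathrm{Reg}_T=\max_{x\in\mathcal X}\mathrm{Reg}_T(x).
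$$

**Assumption 2.1.** All utility vectors satisfy $\|\nu_t\|_\infty\le1$. The game is $L$-smooth, so that in self-play, for $t\ge2$,
$$
\|\nu_{i,t}-\nu_{i,t-1}\|_\infty\le L\sum_{j=1}^n\|x_{j,t}-x_{j,t-1}\|_1 .
$$

This is the assumption of SPF, and it is in force throughout. Every finite game with utilities in $[-1,1]$ satisfies it with $L=1$, so for finite games we take $L\le1$.

## 3 Cautious Optimism

A *regularizer* is a continuous convex function $\psi:\mathcal X\to\mathbb R\cup\{+\infty\}$ that is finite on $\mathcal X^\circ$. It is *$\mu$-strongly convex* if, for all $x,x'\in\mathcal X$ and $s\in(0,1)$,
$$
\psi((1-s)x+sx')\le(1-s)\psi(x)+s\psi(x')-\tfrac\mu2s(1-s)\|x'-x\|_1^2 .
$$
Adding a constant to $\psi$ does not affect the algorithm. We therefore normalize $\min\psi=0$ and set $\mathcal R=\max\psi$, which may be infinite.

COFTRL has two parameters, $\alpha>0$ and a learning-rate cap $\eta>0$. With $\nu_0=u_0=0$, define
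$$
u_t=\nu_t-\langle\nu_t,x_t\rangle\mathbf 1,\qquad U_t=\sum_{\tau=1}^{t-1}u_\tau,\qquad r_t=U_t+u_{t-1}.
$$
Thus $\langle u_t,x\rangle=\langle\nu_t,x-x_t\rangle$ and $\langle U_{T+1},x\rangle=\mathrm{Reg}_T(x)$ for $x\in\mathcal X$. In round $t$ the algorithm selects
$$
(\lambda_t,x_t)\in\operatorname*{arg\,max}_{\lambda\in(0,\eta],\;x\in\mathcal X}F_{r_t}(\lambda,x),
\qquad
F_r(\lambda,x)=\lambda\langle r,x\rangle+\alpha\log\lambda-\psi(x),
\tag{3.1}
$$
and plays $x_t$. Maximizing over $x$ first gives the learning-rate control problem of SPF, so (3.1) is their Algorithm 1.

A maximizer exists because $F_r$ is upper semicontinuous and tends uniformly to $-\infty$ as $\lambda\downarrow0$. Since $r_1=0$, we have $\lambda_1=\eta$ and $\psi(x_1)=0$.

### 3.1 Intrinsic Lipschitzness and Exp-Concavity

For $\psi$ differentiable on $\mathcal X^\circ$, let $D_\psi(x'\|x)=\psi(x')-\psi(x)-\langle\nabla\psi(x),x'-x\rangle$.

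**Definition 3.1 (SPF).** Such a regularizer is *$\gamma$-intrinsically Lipschitz* ($\gamma$-IL) if, for all $x\in\mathcal X^\circ$ and $x'\in\mathcal X$,
$$
|\psi(x')-\psi(x)|^2\le\gamma D_\psi(x'\|x).
\tag{3.2}
$$

SPF also define a local variant, $\gamma$-LIL. For a fixed $\epsilon>0$ and $\gamma=\gamma(\epsilon)$, it gives (3.2) in particular whenever $D_\psi(x'\|x)+D_\psi(x\|x')\le\epsilon$. The gradient of a differentiable convex function is continuous, so this covers all $x'$ close enough to a given $x\in\mathcal X^\circ$.

**Definition 3.2.** A regularizer is *exp-concave at scale $\gamma>0$* if $e^{-\psi/\gamma}$ is concave on $\mathcal X$.

## 4 Analysis of Cautious Optimism

We state the three steps here and prove them in Appendix A.

### 4.1 Step I: From Intrinsic Lipschitzness to Exp-Concavity

Inequality (3.2) places $e^{-\psi/\gamma}$ below each of its tangent planes near the point of tangency. Concavity is a local property, so this is enough.

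**Lemma 4.1.** *Suppose that, for every $x\in\mathcal X^\circ$, inequality (3.2) holds for all $x'$ in a neighborhood of $x$. Then $\psi$ is exp-concave at scale $\gamma$. In particular, this is true of every $\gamma$-IL or $\gamma$-LIL regularizer.*

### 4.2 Step II: Global Quadratic Growth

For the rest of Section 4, *$\psi$ is $\mu$-strongly convex and exp-concave at scale $\gamma$, and $\alpha\ge4\gamma+\mu$.* The condition on $\alpha$ is that of SPF.

**Lemma 4.2 (Global growth).** *Let $r\in\mathbb R^d$, and let $(\lambda,x)$ maximize $F_r$ over $(0,\eta]\times\mathcal X$. For every $(\lambda',x')$ in this set,*
$$
F_r(\lambda,x)-F_r(\lambda',x')\ \ge\ \frac\mu{12}\left(\frac{(\lambda'-\lambda)^2}{\eta^2}+\|x'-x\|_1^2\right).
$$

To see the idea, put $\omega=\lambda'/\lambda$, $A=\lambda\langle r,x-x'\rangle$ and $B=\psi(x')-\psi(x)$. The part of the gap that depends on $x'$ is $\omega A+B$. Strong convexity bounds $A+B$ from below, which settles the case $\omega=1$. Exp-concavity bounds $\omega^2A+B$ from below, at a cost that the term $\alpha\log\lambda$ covers. Since $\omega$ always lies between $1$ and $\omega^2$, the quantity we need is a weighted average of these two.

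### 4.3 Step III: Regret Analysis

We apply Lemma 4.2 to each iterate and its successor, with the comparator serving as the successor of the last iterate. Let $S=\sum_{t=2}^T\|x_t-x_{t-1}\|_1^2$ be the player's path length.

**Theorem 4.3 (RVU bound with a free learning rate).** *Let $\eta\le\mu/12$. For every sequence of utilities, every $x\in\mathcal X$ and every $\lambda\in(0,\eta]$,*
$$
\lambda\,\mathrm{Reg}_T(x)\le\alpha\log\frac\eta\lambda+\psi(x)+\frac{6\eta^2}\mu\sum_{t=1}^T\|\nu_t-\nu_{t-1}\|_\infty^2-\frac\mu{48}S .
$$

At $\lambda=\eta/T$ the left side is at least $-2\eta$, however negative the regret is. Averaging over the players then bounds their movement. In what follows, the players may use different regularizers with common constants $\gamma$ and $\mu$.

**Proposition 4.4 (Path length).** *Suppose that all players follow COFTRL with*
$$
\eta\le\min\left\{\frac\mu{12},\ \frac\mu{24Ln}\right\}.
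\tag{4.1}
$$
*Then the average path length $\bar S=\frac1n\sum_iS_i$ satisfies $\frac\mu{96}\bar S\le\alpha\log T+\frac52\eta$.*

Returning to Theorem 4.3 with $\lambda=\eta$ gives the main result.

**Theorem 4.5 (Regret bounds for COFTRL).** *Let each player's regularizer be $\mu$-strongly convex and either $\gamma$-IL, $\gamma$-LIL, or merely exp-concave at scale $\gamma$. Let $\alpha\ge4\gamma+\mu$, and let $\eta$ satisfy (4.1).*

*(a) If all players follow COFTRL, then for every player $i$ and all $T\ge1$ simultaneously,*
$$
\mathrm{Reg}_{i,T}\le3+\frac{\alpha\log T+\mathcal R_i}\eta
\qquad\text{and}\qquad
\mathrm{Reg}_{i,T}\le\beta_T:=5+\frac{(\alpha+\gamma)\log T}\eta .
$$

*(b) Let $\eta_0=\min\{3\gamma/80,\ \mu/(32\sqrt2),\ \mu/(32\sqrt6\,Ln)\}$, which satisfies (4.1). If $\alpha=O(\gamma+\mu)$ and $\eta=\Omega(\eta_0)$, then for $T\ge2$,*
$$
\beta_T=O\Big((1+Ln)\frac\gamma\mu\log T\Big)=O\Big(n\frac\gamma\mu\log T\Big).
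$$

*(c) Suppose that a player switches to Hedge after the first round $t$ with $\mathrm{Reg}_t>\beta_t$. In self-play the switch never occurs. Against arbitrary utilities,*
$$
\mathrm{Reg}_T\le4\sqrt{T\log d}+\beta_T+2 .
$$

This contains the main theorem of SPF. They require $\eta\le\eta_0$ and prove the bound $6+2(\alpha\log T+\mathcal R)/\eta$, which is twice the first bound in (a). They obtain their rate by substituting $\eta=\eta_0$, as in (b). Their adversarial guarantee also comes from a switch to Hedge, and their notation $O(\sqrt{T\log d})$ absorbs the logarithmic regret incurred before the switch.

Dividing by $T$ gives the usual consequence for equilibria.

**Corollary 4.6.** *With the parameters of Theorem 4.5(b), the empirical distribution of self-play is an $O\big(n(\gamma/\mu)\log T/T\big)$-approximate CCE.*

## 5 Further Consequences

### 5.1 Social Regret

In inequality (A.5) below, take $\lambda=\eta$ and each player's best comparator, and sum over the players. The path-length terms have a nonpositive total. Hence, with the same parameters,
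$$
\sum_i\mathrm{Reg}_{i,T}\le\frac n2+\frac1\eta\sum_i\mathcal R_i .
$$
This recovers the constant social regret shown by SPF for bounded regularizers.

### 5.2 Special Instances

Exp-concavity can be checked directly. For twice differentiable $\psi$, it says that $\langle\nabla\psi,v\rangle^2\le\gamma\,v^\top\nabla^2\psi\,v$ for all $v\perp\mathbf 1$. If $\psi(x)=\sum_kf(x[k])$ up to a constant, Cauchy–Schwarz shows that it suffices to have, on $\mathcal X^\circ$,
$$
\sum_k\frac{f'(x[k])^2}{f''(x[k])}\le\gamma,\qquad\sum_k\frac1{f''(x[k])}\le\frac1\mu .
$$

| Regularizer | $f(s)$ | $\gamma$ | $\mu$ | Regret |
|---|---|---|---|---|
| Negative entropy | $s\log s-s$ | $1+(1+\log d)^2$ | $1$ | $O(n\log^2d\log T)$ |
| Log | $-\log s$ | $d$ | $1$ | $O(nd\log T)$ |
| Tsallis, $0<q<1$ | $-\frac{s^q}{1-q}$ | $\frac{q\,d^{1-q}}{(1-q)^2}$ | $q$ | $O\big(n\frac{d^{1-q}}{(1-q)^2}\log T\big)$ |

*Table 2. Parameters of three standard regularizers.*

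For entropy, the first sum is $\mathbb E Z^2$, where $Z=-\log x[k]\ge0$ and $k\sim x$. The tail bound $\Pr(Z>\log d+s)\le e^{-s}$ gives the stated value. For the log regularizer, $\mathcal R=\infty$, and the rate comes from the second bound in Theorem 4.5(a).

### 5.3 Convex Games

Let each strategy set be compact and convex, with $\ell_1$-diameter at most $2$. Let each utility be concave in the player's own strategy, with gradients $\nu_t$ satisfying Assumption 2.1. The convex version of COFTRL in SPF is (3.1), with $\langle u_t,x\rangle$ read as the affine function $\langle\nu_t,x-x_t\rangle$.

The proofs leading to Theorem 4.5(a) use only this affine form and the diameter bound, so they apply unchanged. By concavity, the true regret is at most the linearized regret. With $\alpha=4\gamma+\mu$ and equality in (4.1), it is $O((1+Ln)(1+\gamma/\mu)\log T)$.

## 6 Conclusion

The logarithmic regret of Cautious Optimism follows from two standard properties of the regularizer. Strong convexity controls changes of strategy at a fixed learning rate, and exp-concavity extends that control to any change of learning rate. It would be interesting to know whether the constant regret recently obtained for particular algorithms can be achieved for every regularizer with these two properties.

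## Appendix A: Proofs for Section 4

### A.1 Proof for Step I

**Proof of Lemma 4.1.** Let $h=e^{-\psi/\gamma}$, fix $x\in\mathcal X^\circ$, and put $B=\psi(x')-\psi(x)$. For $x'$ near $x$, both (3.2) and $|B|\le\gamma$ hold. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$
\frac{h(x')}{h(x)}\le1-\frac B\gamma+\frac{B^2}{\gamma^2}\le1-\frac{B-D_\psi(x'\|x)}\gamma=1+\frac{\langle\nabla h(x),x'-x\rangle}{h(x)} .
$$
So $h$ lies below its tangent plane near each point of $\mathcal X^\circ$.

Restrict $h$ to a segment in $\mathcal X^\circ$ and subtract its chord. This gives a function $g$ on $[0,1]$ with $g(0)=g(1)=0$. If $\min g<0$, let $s\in(0,1)$ be the largest minimizer. Then $g'(s)=0$, so $g\le g(s)$ near $s$, and there is a larger minimizer. This contradiction shows that $g\ge0$. Hence $h$ is concave on $\mathcal X^\circ$, and by continuity on $\mathcal X$. ∎

### A.2 Proof for Step II

**Proof of Lemma 4.2.** We may assume $\psi(x')<\infty$. Let $G=F_r(\lambda,x)-F_r(\lambda',x')$ and $\rho(z)=z-1-\log z$. Put
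$$
\omega=\lambda'/\lambda,\qquad A=\lambda\langle r,x-x'\rangle,\qquad B=\psi(x')-\psi(x),\qquad a=\|x'-x\|_1\le2 .
$$

*Optimality of $\lambda$* gives $(\lambda'-\lambda)(\langle r,x\rangle+\alpha/\lambda)\le0$. Therefore
$$
G=(\lambda-\lambda')\langle r,x\rangle-\alpha\log\omega+\omega A+B\ \ge\ \alpha\rho(\omega)+\omega A+B .
\tag{A.1}
$$

*Optimality of $x$* gives $-sA\le\psi((1-s)x+sx')-\psi(x)$ for $s\in(0,1)$. The right side is at most $sB-\frac\mu2s(1-s)a^2$ by strong convexity. It is also at most $-\gamma\log(1-s+se^{-B/\gamma})$ by exp-concavity. Dividing by $s$ and letting $s\downarrow0$,
$$
A+B\ge\tfrac\mu2a^2,\qquad A\ge\gamma(e^{-B/\gamma}-1).
$$
Since $\omega^2e^{-B/\gamma}\ge1+\log\omega^2-B/\gamma$, the second inequality yields $\omega^2A+B\ge-\gamma\rho(\omega^2)$. Hence
$$
(1+\omega)(\omega A+B)=\omega(A+B)+(\omega^2A+B)\ \ge\ \tfrac\mu2\omega a^2-\gamma\rho(\omega^2).
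\tag{A.2}
$$

*Scalar estimates* finish the proof. We have
$$
\rho(\omega)=\int_1^\omega\frac{z-1}z\,dz\ \ge\ \frac{(\omega-1)^2}{2\max\{1,\omega\}},
\tag{A.3}
$$
and so $\rho(\omega^2)=2\rho(\omega)+(\omega-1)^2\le4(1+\omega)\rho(\omega)$. Together with (A.1) and (A.2), this gives
$$
G\ge(\alpha-4\gamma)\rho(\omega)+\frac\omega{1+\omega}\cdot\frac\mu2a^2 .
$$
Let $\delta=|\lambda'-\lambda|/\max\{\lambda,\lambda'\}$. Then $\rho(\omega)\ge\delta^2/2$ by (A.3), and $\frac\omega{1+\omega}\ge\frac{\min\{\lambda,\lambda'\}}{2\max\{\lambda,\lambda'\}}=\frac{1-\delta}2$. Using $\alpha-4\gamma\ge\mu$ and $a^2\le2a$,
$$
\frac G\mu\ \ge\ \frac{\delta^2}2+\frac{a^2}4-\frac{\delta a}2=\frac{\delta^2+a^2+(\delta-a)^2+(2\delta-a)^2}{12}.
$$
The claim follows because $\delta\ge|\lambda'-\lambda|/\eta$. ∎

### A.3 Proofs for Step III

**Proof of Theorem 4.3.** We may assume $\psi(x)<\infty$. For this proof only, set $x_0=x_1$ and $(\lambda_{T+1},x_{T+1})=(\lambda,x)$. Write
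$$
P_t=F_{U_t}(\lambda_t,x_t),\quad a_t=\|x_t-x_{t-1}\|_1,\quad b_t=\|\nu_t-\nu_{t-1}\|_\infty,\quad\delta_t=|\lambda_{t+1}-\lambda_t|/\eta .
$$
Let $1\le t\le T$. Since $U_{t+1}=r_t+u_t-u_{t-1}$ and $U_t=r_t-u_{t-1}$,
$$
\begin{aligned}
P_{t+1}&=F_{r_t}(\lambda_{t+1},x_{t+1})+\lambda_{t+1}\langle\nu_t-\nu_{t-1},x_{t+1}-x_t\rangle-\lambda_{t+1}\langle\nu_{t-1},x_t-x_{t-1}\rangle,\\
P_t&=F_{r_t}(\lambda_t,x_t)-\lambda_t\langle\nu_{t-1},x_t-x_{t-1}\rangle .
\end{aligned}
$$
Subtract, and apply Lemma 4.2 and Hölder's inequality:
$$
P_{t+1}-P_t\le-\frac\mu{12}(\delta_t^2+a_{t+1}^2)+\eta b_ta_{t+1}+\eta\delta_ta_t .
$$
Young's inequality gives
$$
\eta b_ta_{t+1}\le\frac{6\eta^2}\mu b_t^2+\frac\mu{24}a_{t+1}^2,\qquad\eta\delta_ta_t\le\frac\mu{12}\delta_t^2+\frac{3\eta^2}\mu a_t^2 .
$$
As $3\eta^2/\mu\le\mu/48$, we obtain
$$
P_{t+1}-P_t\le\frac{6\eta^2}\mu b_t^2-\frac\mu{24}a_{t+1}^2+\frac\mu{48}a_t^2 .
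\tag{A.4}
$$
Sum (A.4) over $t$. Because $a_1=0$, the movement terms add up to at most $-\mu S/48$. The left side adds up to $P_{T+1}-P_1=\lambda\,\mathrm{Reg}_T(x)-\alpha\log(\eta/\lambda)-\psi(x)$. ∎

**Proof of Proposition 4.4.** Assumption 2.1 and Cauchy–Schwarz give
$$
\sum_{t=1}^T\|\nu_{i,t}-\nu_{i,t-1}\|_\infty^2\le1+L^2n^2\bar S .
$$
By (4.1), $6\eta^2/\mu\le\eta/2$ and $6\eta^2L^2n^2/\mu\le\mu/96$. Theorem 4.3 therefore gives
$$
\lambda\,\mathrm{Reg}_{i,T}(x)\le\alpha\log\frac\eta\lambda+\psi_i(x)+\frac\eta2+\frac\mu{96}\bar S-\frac\mu{48}S_i .
\tag{A.5}
$$
Take $\lambda=\eta/T$ and $x=x_{i,1}$. Then $\psi_i(x)=0$, and the left side is at least $-2\eta$. Averaging over $i$ yields $-2\eta\le\alpha\log T+\frac\eta2-\frac\mu{96}\bar S$. ∎

**Proof of Theorem 4.5.** By Lemma 4.1, each regularizer is exp-concave at scale $\gamma$, so the preceding results apply. Fix a player and drop its index.

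*(a)* Taking $\lambda=\eta$ in (A.5) and using Proposition 4.4,
$$
\mathrm{Reg}_T(x)\le3+\frac{\alpha\log T+\psi(x)}\eta\qquad\text{for all }x\in\mathcal X .
\tag{A.6}
$$
This proves the first bound. The function $e^{-\psi/\gamma}$ is concave, nonnegative, and equal to $1$ at $x_1$. Hence
$$
\psi((1-s)z+sx_1)\le\gamma\log(1/s)\qquad\text{for }z\in\mathcal X,\ s\in(0,1].
\tag{A.7}
$$
Let $z$ be a best comparator and $x=(1-\frac1T)z+\frac1Tx_1$. Then $\mathrm{Reg}_T(z)\le\mathrm{Reg}_T(x)+2$ and $\psi(x)\le\gamma\log T$. So (A.6) gives the second bound.

*(b)* Some vertex of $\mathcal X$ is at $\ell_1$-distance at least $1$ from the minimizer $x_1$. At the midpoint of these two points, $\psi\ge\mu/8$ by strong convexity, and $\psi\le\gamma\log2$ by (A.7). Hence $\mu\le6\gamma$. It follows that $\alpha=O(\gamma)$ and $\eta_0\ge\mu/(160\max\{1,Ln\})$. Substituting into $\beta_T$ gives the claim.

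*(c)* By (a), no player switches in self-play. For arbitrary utilities, there is nothing to prove if the test is not triggered by round $T$. Otherwise, let $\tau\le T$ be the first round that triggers it. Regret grows by at most $2$ per round, so $\mathrm{Reg}_\tau\le\beta_T+2$.

From round $\tau+1$ the player runs a fresh copy of Hedge. For losses in $[0,1]^d$, Hedge with rate $\sqrt{8\log d/t}$ in its $t$-th round has regret at most $\sqrt{2m\log d}+\sqrt{(\log d)/8}$ after any number $m\ge1$ of rounds [Cesa-Bianchi and Lugosi, 2006, Theorem 2.3]. Applied to the losses $(\mathbf 1-\nu_t)/2$, this bounds the regret over rounds $\tau+1,\dots,T$ by $4\sqrt{T\log d}$. The total regret is at most the sum of the regrets over the two periods. ∎
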